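# Latent Bandits with Many Types.

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent bandit, each of $B$ observed types belongs to a hidden cluster that determines its rewards. The regret bound of Maillard & Mannor (2014) charges each type for a bandit problem of its own and requires the cluster distributions to be known. We improve it in two ways by learning from the population. First, with known distributions and uniform arrivals, we come within a factor $1+O(B^{-1/k})$ of the exact optimal regret at every horizon $N\ge B$. Here $k\ge4$ is a number of pulls that identifies mixtures of the clusters, and the exponent is sharp. Second, we give a finite-time bound that needs neither the cluster distributions nor their number and allows any arrival distribution. A lower bound matches its leading term. For generic clusters and uniform arrivals, the regret per type scales with $\log(N/B^2)$ rather than $\log(N/B)$, and it is bounded once $B\ge\sqrt N$.

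## 1. Introduction

A recommender system meets many users and sees each of them a limited number of times. Much of its exploration guards against the chance that a user belongs to a group with other tastes. The rest of the population shows which groups exist and how common they are, and thus which precautions are worth their price. We quantify this gain in the latent bandit model of Maillard & Mannor (2014).

There is a set $\mathcal A$ of $A\ge2$ arms and a set $\mathcal B$ of $B$ types. Type $b$ belongs to an unknown cluster $c_b\in\{1,\dots,C\}$, and cluster $c$ contains $B_c$ types. In each of $N$ rounds, a type is drawn independently from a distribution $\Upsilon$ and revealed. If it is $b$ and the learner pulls $a$, the reward is a fresh sample from an $R$-sub-Gaussian law $\nu_{a,c_b}$ with mean $\mu_{a,c_b}\in[0,1]$. The learner knows $N$, $B$ and $R$.

The vectors $\mu_c=(\mu_{a,c})_a$ are distinct, and each has a unique best arm $\star_c$. With $\Delta_{a,c}=\mu_{\star_c,c}-\mu_{a,c}$, the regret is
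$$\mathfrak R_N=\sum_{b,a}\Delta_{a,c_b}\,\mathbb E[N_{a,b}],$$
where $N_{a,b}$ counts the pulls of $a$ on $b$. We write $n_b=N\Upsilon(b)$.

When the $\nu_{a,c}$ are known, Theorem 6 of Maillard & Mannor (2014) bounds the regret of their algorithm `Multiple-K-UCB` by
$$\sum_{b\in\mathcal B}\sum_{a\in\mathcal A^\star}\min\Big\{\frac{24R^2\Delta_{a,c_b}\log n_b}{(\Delta^+_{a,c_b})^2}+O\big(\Upsilon(b)^{-1}\big),\ \Delta_{a,c_b}n_b\Big\}.\tag{1}$$
Here $\mathcal A^\star=\{\star_c\}_c$ and $\Delta^+_{a,c}=\inf\{\mu_{a,j}-\mu_{a,c}:\star_j=a,\ \mu_{a,j}\ge\mu_{\star_c,c}\}$. For unknown distributions they give a conditional result and leave the general case open.

**Previous work** The constant in (1) can be made asymptotically optimal by running the algorithm of Agrawal et al. (1989) on each type; see also Graves & Lai (1997). Finite-time results for a single type appear in Degenne et al. (2020), Hong et al. (2020), Jun & Zhang (2020) and Wagenmaker & Foster (2023). Applied type by type, these methods ignore the population.

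For unknown clusters, Gentile et al. (2014) and Pal et al. (2023) work under separation or incoherence conditions. Lee et al. (2023) remove such conditions, and Lu & Zhang (2026) reach the minimax rate $\sqrt{C(A+B)N}$ up to logarithms. For fixed clusters and uniform arrivals, we know of no earlier agnostic bound of smaller order than $B\log(N/B)$.

Learning a prior from a population is the compound decision idea of Robbins (1951) and Hannan & Robbins (1955). Bandit versions include Azar et al. (2013), Kveton et al. (2021), Simchowitz et al. (2021) and Kwon et al. (2022). There, one task ends before the next begins. Here all types are active together, and this changes the rates.

**Contribution** Section 2 keeps the cluster distributions known. Theorem 2 replaces (1) by the exact optimal regret times $1+O(B^{-1/k})$. Theorem 1 shows that this factor is sharp, and that every method treating the types separately can lose a constant factor.

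Section 3 removes the knowledge of the clusters. Theorem 4 holds for all $N$, $B$, $\Upsilon$ and cluster sizes, and Theorem 3 is the corresponding lower bound. When all $n_b\le B$, we recover the logarithmic term of (1) agnostically, with $2$ in place of $24$ (Corollary 1). For generic clusters the logarithm then disappears (Corollary 2). Proofs are in the appendices.

**Notations.** We write $\log_+x=\max\{\log x,0\}$, $\|\cdot\|$ for the maximum norm and $|y|=\sum_a y_a$. Type $b$ is visited $N_b$ times, first at round $\tau_b$. The letters $K,\kappa$ denote positive constants that may change from line to line. They depend on the reward model and on any further parameter named in a statement, but not on $N$, $B$ or $\Upsilon$.

## 2. Known cluster distributions with unknown proportions.

In this section $\Upsilon$ is uniform, $N\ge B$, and the clusters do not all have the same best arm. The proportions $\pi_c=B_c/B$ are unknown.

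**Benchmark** A *local policy* chooses the arms of one type from the dates, arms and rewards of that type's visits so far, possibly at random. Let $g_c(p,\tau)$ be the expected regret of the local policy $p$ on a type of cluster $c$ first seen at round $\tau$. For $w\in\mathbb R_+^C$, define
$$v_\tau(w)=\min_p\sum_c w_c\,g_c(p,\tau),\qquad \mathrm{OPT}(\pi)=\mathbb E\sum_{b:\tau_b\le N}v_{\tau_b}(\pi).$$
Backward induction gives a minimizer.

Any rule applied identically and separately to each type has regret at least $\mathrm{OPT}(\pi)$, even if it is tuned to $\pi$. So $\mathrm{OPT}(\pi)$ is at most (1), and at most every bound obtained from the single-type methods above.

**Definition 1** *Let $Q_c$ be the law of the arms and rewards when a type of cluster $c$ receives $k$ independent uniform arms. The model is $k$-identifiable if $Q_1,\dots,Q_C$ are linearly independent.*

This property persists when $k$ increases, and it always holds for $k=C-1$. Indeed, fix $c$, and for each $j\ne c$ take a reward $X_j$ from an arm $a_j$ with $\mu_{a_j,j}\neq\mu_{a_j,c}$. The product $\prod_{j\ne c}(X_j-\mu_{a_j,j})$ has nonzero mean under $c$ only.

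**Theorem 1** *Suppose that the clusters of the types are drawn independently from $\pi$.*

*(i) Every algorithm, even one that knows $\pi$, has $\mathfrak R_N\ge\mathrm{OPT}(\pi)$.*

*(ii) For each $k\ge2$ there are a $k$-identifiable model, positive probability vectors $\pi^+,\pi^-$ and constants $\kappa,n_0>0$ with the following property. If $B\ge n_0$ and $N\ge n_0B$, every algorithm satisfies*
$$\mathfrak R_N\ge\big(1+\kappa B^{-1/k}\big)\,\mathrm{OPT}(\pi)$$
*for some $\pi\in\{\pi^+,\pi^-\}$. For an algorithm that runs a fixed local policy on each type, the factor is $1+\kappa$.*

**High level intuition** The best first pull for a new type can depend on features of $\pi$ that show only after $k$ pulls of one type. No type is likely to be seen $k$ times much before round $B^{1-1/k}$, so that many types are served blindly. Afterwards, a shrinking fraction of new types suffices to refine the estimate of $\pi$.

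**Algorithm** Let $Q=\sum_cQ_c$ and $q=(dQ_c/dQ)_c$. Under Definition 1, the matrix $G=\int qq^\top dQ$ is invertible. Thus $f=G^{-1}q$ is bounded, and its mean under $Q_c$ is the $c$-th unit vector. Such unbiased estimators are classical in compound decision theory.

Put $T_{-1}=0$ and $T_i=2^i\lceil B^{1-1/k}\rceil$, and let $i_*$ be the last index with $T_i\le B$. Phase $i\le i_*$ consists of the rounds in $(T_{i-1},T_i]$. Phase $i_*+1$ contains all remaining rounds.

> **Algorithm 1** `Plug-In`. Start with $w_{-1}=(1,\dots,1)$.
>
> 1. A type first seen at round $\tau$ of phase $i$ is assigned a local policy that attains $v_\tau(w_{i-1})$.
> 2. If $i\le i_*$, the type becomes a *pilot* with probability $2^{-ik/3}$. A pilot receives uniform arms on its first $k$ visits. It then runs its policy $k$ visits late, using the date of visit $j$ at visit $j+k$.
> 3. At the end of phase $i\le i_*$, let $M_i$ be the number of pilots of that phase already seen $k$ times, and let $s_i=\max\{M_i,1\}^{-1/2}$. Average $f$ over these pilots and clip each coordinate to $[s_i,1]$ to get $w_i$. If $M_i=0$, take $w_i=(1,\dots,1)$.

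**Regret bound**

**Theorem 2** *Let the model be $k$-identifiable with $k\ge4$. For every $N\ge B$ and every assignment of types with proportions $\pi$,* `Plug-In` *satisfies*
$$\mathfrak R_N\le\big(1+KB^{-1/k}\big)\,\mathrm{OPT}(\pi),$$
*where $K$ depends only on the model, on $k$ and on a positive lower bound for $\min_c\pi_c$. The same holds when the clusters are drawn independently from $\pi$.*

The ratio tends to one uniformly in $N$. This includes short horizons and models with bounded regret per type, where the optimal coefficient of $\log N$ does not determine the regret.

## 3. The agnostic case.

Now $\Upsilon$ is arbitrary and unknown. The learner knows only a set $\Theta$ that contains the vectors $\mu_c$. The agnostic case is $\Theta=(0,1)^A$. We also allow $\Theta$ to be a finite list of vectors with unique best arms, which covers known clusters of arbitrary sizes.

By default, $d(x,y)=(x-y)^2/(2R^2)$. If the rewards come from a known natural exponential family whose open range of means contains $[0,1]$, then $d(x,y)$ may instead be the Kullback–Leibler divergence between its members of means $x$ and $y$. In both cases $d$ is Lipschitz on $[0,1]^2$ and vanishes only on the diagonal. Chernoff's bound also holds: an average of $s$ rewards of mean $y$ falls at or beyond $x$ with probability at most $e^{-sd(x,y)}$.

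**Benchmark** The vectors that pulling $\star_c$ cannot rule out, and for which $\star_c$ is suboptimal, form the set
$$\mathcal D_c=\{\theta\in\Theta:\ \theta_{\star_c}=\mu_{\star_c,c}<\max_a\theta_a\}.$$
Let $B_\theta$ be the number of types with mean vector $\theta$. It is zero unless $\theta$ is a cluster. Define
$$V_c(n)=\min_{y\ge0}\Big\{\sum_{a\ne\star_c}y_a\Delta_{a,c}:\ \sum_{a\neq\star_c}y_a\,d(\mu_{a,c},\theta_a)\ge\log_+\frac{n(1+B_\theta)}B\ \ \forall\theta\in\mathcal D_c\Big\}.\tag{2}$$
With $\log n$ on the right, this is the program of Agrawal et al. (1989). In (2), each alternative is discounted by its frequency.

We often use the following *repair property*. Each $\theta\in\mathcal D_c$ has an arm $a\ne\star_c$ with $\theta_a-\mu_{a,c}>\Delta_{a,c}$. Hence, if $y$ misses each constraint by at most $D$, adding $KD$ to all its coordinates makes it feasible.

Let $\overline{\mathfrak R}_N$ be the regret averaged over all permutations of the assignment of types to clusters.

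**Theorem 3** *Let the rewards come from an exponential family with divergence $d$. For each $\varepsilon\in(0,1)$ there are a finite set $\Theta_\varepsilon\subset\Theta$ and a constant $K$, both independent of the cluster sizes, with the following property. Suppose an algorithm has $\overline{\mathfrak R}_N\le\rho B$ on each population obtained by changing the mean vector of one type to a member of $\Theta_\varepsilon$. Then, on the original population,*
$$\overline{\mathfrak R}_N\ge(1-\varepsilon)\sum_{b,c}\frac{B_c}B\,V_c(n_b)-KB\log(2+\rho).$$

The hypothesis is mild. With uniform arrivals, independent copies of `UCB` have $\rho=O(\log(2+N/B))$.

### 3.1. A census of the population.

**High level intuition** To use (2) we need the order of magnitude of every frequency, including very small ones. Classifying each type with error probability $1/B$ would cost order $\log B$ per type. Instead, we keep sampling a type only while few others look like it. Common profiles stop early and rare ones are examined closely, so the average cost is bounded.

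Concentrating samples on unusual items is the idea of distilled sensing (Haupt et al., 2011). Estimating, following an allocation and backing off after an anomaly follows Lattimore & Szepesvári (2017).

**Algorithm** Each type moves through levels $r=1,2,\dots$, using fresh samples at each. Every level has its own counters and its own register, shared by all types. At level $r$, set
$$\delta=2^{-r},\qquad m=\lceil20R^2Ar4^r\rceil,\qquad q_i=Be^{-2i}\delta^A,\qquad I_b=4r+\lceil\log(N/\tau_b)\rceil .$$
Partition $[0,1]^A$ into $\delta^{-A}$ cells of side $\delta$. An *epoch* of a type consists of $Am$ consecutive visits of that type. Define
$$\varphi(u)=u\big(2+\log\min\{u,B/u\}\big)^2,\qquad d_\delta(x,y)=\min_{x'\in[0,1],\,|x'-x|\le2\delta}d(x',y).$$

Suppose type $b$ has registered the estimate $x$, and let $a^*$ maximize $x_a$. Let $J(\theta)$ be the current number of other types registered at this level with an estimate within $\delta$ of $\theta$. Call $\theta\in\Theta$ a *threat* if $|\theta_{a^*}-x_{a^*}|\le3\delta$ and $\theta_{a^*}<\max_a\theta_a$. The type uses the program
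$$\begin{aligned}&\text{minimize}\quad\sum_{a\ne a^*}y_a(x_{a^*}-x_a+2\delta)\quad\text{over }y\ge0,\\&\text{subject to}\quad\sum_{a\ne a^*}y_a\,d_\delta(x_a,\theta_a)\ge H(\theta):=\log_+\frac{e^{I_b}\varphi(1+J(\theta))}B\quad\text{for all threats }\theta .\end{aligned}\tag{3}$$

> **Algorithm 2** `Census`, for type $b$ at level $r$. To *move up* is to start level $r+1$.
>
> 1. **Census.** In epoch $i=1,2,\dots$, pull each arm $m$ times. Let $x$ be the vector of averages over these $i$ epochs, clipped to $[0,1]^A$. Increment the counter indexed by $i$ and the cell of $x$. If it now exceeds $q_i$, register $x$ permanently and go to 2.
> 2. **Wait.** At the end of the current epoch $i$, solve (3). If it is infeasible or its value exceeds $8^r$, move up. Otherwise, if $i\ge I_b$, go to 3 with the solution $y$. Otherwise pull $a^*$ for one more epoch and repeat 2.
> 3. **Check.** Pull each $a\ne a^*$ another $\lceil y_a\rceil+m$ times. If one of these new averages is farther than $2\delta$ from $x_a$, move up.
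> 4. **Exploit.** Pull $a^*$ for $\lfloor e^{I_b}\rfloor$ visits, then move up.
>
> **Alarm.** Once 2 and 4 together have made at least $m$ pulls, move up whenever their running average is farther than $2\delta$ from $x_{a^*}$.

**Regret bound** Let $\widetilde V_c$ be (2) with $\varphi(1+B_\theta)$ in place of $1+B_\theta$.

**Theorem 4** *For all $N$, $B$, $\Upsilon$ and every assignment of types to clusters,* `Census` *satisfies*
$$\mathfrak R_N\le\sum_{b\in\mathcal B}\Big[\widetilde V_{c_b}(n_b)+K\big(1+\widetilde V_{c_b}(n_b)\big)^{3/4}\Big],$$
*where $K$ depends only on $R$, $d$, $\Theta$ and the vectors $\mu_c$, and not on the cluster sizes.*

By the repair property, $\widetilde V_c-V_c$ is bounded when every cluster has size $O(1)$ or $\Omega(B)$. In general $\widetilde V_c(n)-V_c(n)\le K\log\log(16+n)$, because a positive threshold forces $z=B/(1+B_\theta)$ to satisfy $z\le n(2+\log z)^2$. Averaged over permutations, Theorem 4 therefore matches the leading term of Theorem 3.

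**Corollary 1** *With the default $d$,*
$$\widetilde V_c(n)\le\sum_{a\in\mathcal A^\star\setminus\{\star_c\}}\frac{2R^2\Delta_{a,c}\log_+(4n)}{(\Delta^+_{a,c})^2}+\sum_{a\ne\star_c}\frac{2R^2\log_+(4n/B)}{\Delta_{a,c}} .$$

Indeed, $\varphi(1)=4$ and $\varphi\le4B$. So $y_a=2R^2\big[\log_+(4n)/(\Delta^+_{a,c})^2+\log_+(4n/B)/\Delta_{a,c}^2\big]$ is feasible. Its first term handles the clusters, and its second handles the other vectors. The second sum is the price of not knowing the clusters, and it is bounded when $n\le B$.

**Corollary 2** *Let $\Theta=(0,1)^A$ and let $\Upsilon$ be uniform. Suppose that no $\mu_j$ lies in any $\mathcal D_c$, as is true for almost all mean vectors. With $L=\log_+(N/B^2)$,*
$$\mathfrak R_N\le L\sum_cB_c\sum_{a\ne\star_c}\frac{\Delta_{a,c}}{d(\mu_{a,c},\mu_{\star_c,c})}+KB(1+L)^{3/4}.$$

Here the constraints of (2) reduce to $y_a\,d(\mu_{a,c},\mu_{\star_c,c})\ge L$ for each $a$, and $\widetilde V_c\le V_c+K$. The coefficient is that of Lai & Robbins (1985), but it multiplies $L$ instead of $\log(N/B)$. For $B\ge\sqrt N$ the regret is $O(B)$. This order is needed in general even with known clusters, because the first pull on a new type is a guess.

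### 3.2. Illustration

Take Gaussian rewards of variance one, $\mu_1=(\frac12,\frac14)$, $\mu_2=(\frac12,\frac34)$ and uniform arrivals. Put $n=N/B$. The leading regret terms for a type of cluster 1 are as follows.

| Method | Clusters | Leading term |
|---|---|---|
| Bound (1) | known | $24\log n$ |
| Agrawal et al., on each type | known | $2\log n$ |
| `Census` | known | $2\log_+(n(1+B_2)/B)$ |
| Lai & Robbins, on each type | unknown | $8\log n$ |
| `Census` | unknown | $\max\{8\log_+(n/B),\ 2\log_+(n(1+B_2)/B)\}$ |

For $B=N^{2/3}$ and $B_2=N^{1/2}$, the agnostic algorithm pays $\log n$. This is half the cost of the asymptotically optimal separate method that knows the clusters. For $B_2\le N^{1/4}$ it pays a constant.

## 4. Discussion

With known clusters, the population supplies the proportions, and the remaining loss is set by how soon some type is seen $k$ times. With unknown clusters, the population also shows which alternatives exist. Those absent from it cost only $\log_+(n_b/B)$.

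The results have limits. Unlike `Multiple-K-UCB`, both algorithms use the horizon. `Plug-In` needs uniform arrivals and a dynamic program that may be expensive when $C$ is large. Our constants depend on the instance, so Theorem 4 does not replace the minimax bounds. Theorem 2 applies to every model with $k=\max\{4,C-1\}$, but we do not determine the best exponent for models identifiable from three pulls or fewer.

## A. Technical details for known cluster distributions.

### A.1. Proof of Theorem 1

**Step 1.** Condition on the history up to the first visit of $b$, at round $\tau$, and on the arm then chosen. The cluster of $b$ still has law $\pi$. The arrivals, clusters and rewards of the other types can be simulated round by round without knowing it. So the algorithm acts on $b$ as a randomized local policy, and its conditional regret on $b$ is at least $v_\tau(\pi)$. Summing over $b$ proves (i).

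**Step 2.** Let $\eta=1/(16k)$. A cluster is a pair $(u,y)\in\{0,1\}^{k-1}\times\{0,1\}$, and rewards are deterministic. The *probe* arm $i\le k-1$ returns $1-\eta(1+u_i)$. The *payoff* arm $j\in\{0,1\}$ returns $\mathbb I\{j=y\}$. Each pull reveals one coordinate of $(u,y)$, so the model is $k$-identifiable.

Let $\pi^-$ be uniform. Under $\pi^+$, let $u$ be uniform and let $y$ equal its parity with probability $7/8$. Any $k-1$ coordinates are uniform under both laws.

Under $\pi^+$, a policy can read $u$, try the predicted payoff arm and switch if needed. This costs at most $2\eta k+1/8=1/4$. Opening with a payoff arm costs at least $1/2$.

Under $\pi^-$, opening with a payoff arm and then playing optimally costs $1/2$. Consider instead a policy that opens with a probe at a round $\tau\le B$, and let $Z$ count the later visits. Its first payoff pull, if there is one, is chosen independently of $y$ and costs $1/2$ on average. If there is none, the later visits cost at least $\eta Z$. Its regret is therefore at least $\eta+\frac12\mathbb P(Z\ge8k)$, which is at least $\frac12+\frac\eta2$ for large $n_0$.

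Call an opening *wrong* if it is a payoff arm under $\pi^+$ or a probe under $\pi^-$. By Step 1, $\mathfrak R_N-\mathrm{OPT}(\pi^\pm)$ is at least $\eta/2$ times the expected number of wrong openings by round $B$. Also $\mathrm{OPT}(\pi^\pm)\le B/2$.

**Step 3.** Let $T=\lfloor B^{1-1/k}/2\rfloor$. With probability at least $1-T^k/B^{k-1}\ge1/2$, no type is seen $k$ times by round $T$. On this event there are at least $T/k$ openings, and each history has the same likelihood under $\pi^+$ and $\pi^-$. Every opening is wrong under one of the two laws. The two excess regrets thus sum to at least $\eta T/(4k)$, which proves the first claim of (ii).

For fixed local policies, the law of the openings does not depend on $\pi$. The expected number of openings by round $B$ is at least $B/2$, so the two excess regrets sum to at least $\eta B/4$. ∎

### A.2. Proof of Theorem 2

**Step 1.** Let $u(\ell)=v_{N-\ell+1}(\pi)$ be the value when $\ell$ rounds remain, and put $\bar v=u(N)$. Truncating a policy shows that $u$ is nondecreasing. Restarting at the first visit after $\ell$ rounds gives $\bar v\le2u(\ell)$ for $\ell\ge N/2$.

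In expectation, at least $\kappa B$ types appear by round $\lceil B/2\rceil$. Moreover $\bar v\ge\kappa$, because no arm is best in all clusters. Hence
$$v_\tau(\pi)\le\bar v,\qquad \mathrm{OPT}(\pi)\ge\kappa B(1+\bar v).\tag{4}$$

**Step 2.** We show that $\mathbb E s_i\le K2^{-ik/3}$ for $0\le i\le i_*$. This is trivial for bounded $B$, so let $B$ be large.

Phase $i$ has between $T_i/2$ and $B$ rounds. A given type is absent before it and seen $k$ times during it with probability at least $\kappa(T_i/B)^k$. Therefore
$$\mathbb EM_i\ge\kappa\,2^{-ik/3}B\,(T_i/B)^k\ge\kappa\,2^{2ik/3}.$$

Two increasing (or two decreasing) functions of distinct coordinates of a multinomial vector have nonpositive covariance (Joag-Dev & Proschan, 1983). Apply this to the counts before the phase and to the independent counts during it. The indicators that sum to $M_i$ then have nonpositive covariances, so $\operatorname{Var}M_i\le\mathbb EM_i$. Chebyshev's inequality gives $\mathbb Es_i\le4/\mathbb EM_i+\sqrt{2/\mathbb EM_i}$, which proves the claim.

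**Step 3.** Consider a new type at round $\tau$ of phase $i+1$. Put $w=w_i$ and $s=s_i$, with $s_{-1}=1$.

Given the past and the clusters of the types already seen, its cluster has law $\pi'$, the proportions among the $U$ unseen types. With independent clusters, $\pi'=\pi$. Its future visits are independent of the past. Its policy $p$ satisfies
$$\sum_c\pi'_c\,g_c(p,\tau)\le\Big(\max_c\frac{\pi'_c}{w_c}\Big)v_\tau(w)\le\Gamma\, v_\tau(\pi),\qquad\Gamma=\max_c\frac{\pi'_c}{w_c}\cdot\max_c\frac{w_c}{\pi_c}.$$
Being a pilot adds at most $k$, since the later arms of a pilot are distributed as a prefix of those of $p$.

Let $\pi_{\min}=\min_c\pi_c$. As $w\in[s,1]^C$,
$$\Gamma\le1+K\|w-\pi\|+K\|\pi'-\pi\|+Ks^{-1}\,\mathbb I\{\|w-\pi\|>\pi_{\min}/2\}.$$

Now condition only on which rounds share a type and on which first visits start a pilot. This fixes $\tau$, $s$ and $U$. The clusters, in order of appearance, are a uniform sample without replacement from the population, or an independent sample from $\pi$. Given the clusters, the values of $f$ are independent, bounded and unbiased.

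Hence $\mathbb E\|w-\pi\|^2\le Ks^2$ and $\mathbb E\|\pi'-\pi\|\le KU^{-1/2}$. By Markov's inequality, the conditional mean of $\Gamma$ is at most $1+Ks+KU^{-1/2}$.

**Step 4.** Phase $0$ has at most $T_0$ new types. Phase $i+1$ has at most $2T_i$, including the last phase. Each value of $U$ occurs at most once, and the expected number of pilots is at most $\sum_{i\le i_*}2^{-ik/3}T_i$. Thus
$$\mathfrak R_N-\mathrm{OPT}(\pi)\le K(1+\bar v)\Big(T_0+\sqrt B+T_0\sum_{i\ge0}2^{i(1-k/3)}\Big)\le K(1+\bar v)B^{1-1/k},$$
because $k\ge4$. We conclude by (4). ∎

## B. Technical details for the agnostic case.

### B.1. Proof of Theorem 3

**Step 1.** Let $\Theta_\varepsilon$ contain the cluster means and a finite $\eta$-net of each $\mathcal D_c$, made of vectors of $\mathcal D_c$ with unique best arms. We choose $\eta$ in Step 3.

Fix $b$ and $c$. Let $\mathbb P_{b,c}$ be the law of the interaction under a uniformly permuted assignment, given that $b$ is in cluster $c$. For $a\ne\star_c$ put $y_a=\mathbb E_{b,c}N_{a,b}$, and let $g_{b,c}=\sum_ay_a\Delta_{a,c}$. Then $\overline{\mathfrak R}_N=\sum_{b,c}(B_c/B)\,g_{b,c}$.

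Fix $\theta\in\Theta_\varepsilon\cap\mathcal D_c$ and put $p_\theta=(1+B_\theta)/B\le1$. Change one type of cluster $c$ to $\theta$ and permute uniformly. Let $\mathbb Q_b$ be the resulting law given that $b$ has mean vector $\theta$, an event of probability $p_\theta$.

Under $\mathbb P_{b,c}$ and $\mathbb Q_b$, the other types carry a uniform arrangement of the same multiset. The chain rule and data processing for relative entropy, used as in Garivier et al. (2019), give for every event $E$
$$\sum_{a\ne\star_c}y_a\,d(\mu_{a,c},\theta_a)\ge\mathbb P_{b,c}(E)\log\frac1{\mathbb Q_b(E)}-\log2.\tag{5}$$

**Step 2.** Take $E=\{N_{\star_c,b}\ge n_b/4\}$ and $z_{b,c,\theta}=n_bp_\theta\,\mathbb Q_b(E)$. The arm $\star_c$ has a positive gap under $\theta$, so the hypothesis gives
$$\sum_bz_{b,c,\theta}\le K\rho B.\tag{6}$$

If $E$ fails, then $N_b<n_b/2$ or the suboptimal arms get more than $n_b/4$ pulls. By Chebyshev's and Markov's inequalities, $\mathbb P_{b,c}(E^c)\le(4+4|y|)/n_b$.

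Let $h=\log_+(n_bp_\theta)\le\log_+n_b$. Since $(\log t)/t$ decreases for $t\ge e$, we get $h\,\mathbb P_{b,c}(E^c)\le\log(4+4|y|)$. Also $\log(1/\mathbb Q_b(E))\ge h-\log(1+z_{b,c,\theta})$. By (5), $y$ misses the constraint of $\theta$ in (2) by at most
$$\log(8+8|y|)+\log(1+z_{b,c,\theta}).$$

**Step 3.** A vector $\theta\in\mathcal D_c\setminus\Theta_\varepsilon$ has $B_\theta=0$, so its threshold is at most that of a nearest net point. The left sides of the two constraints differ by at most $K_0\eta|y|$, with $K_0$ independent of $\eta$. The repair constant and the bound $|y|\le K_0g_{b,c}$ are also independent of $\eta$. For $\eta$ small enough we obtain
$$V_c(n_b)\le(1+\varepsilon)g_{b,c}+K+K\sum_{\theta\in\Theta_\varepsilon\cap\mathcal D_c}\log(1+z_{b,c,\theta}).$$
Multiply by $B_c/B$, sum over $b$ and $c$, and apply Jensen's inequality with (6). ∎

### B.2. Proof of Theorem 4

On $[1,B]$ we have $\varphi(u)\ge u$, and the slope of $\log\varphi$ as a function of $\log u$ lies in $[0,2]$. Grouping the integers by the integer part of $\log\min\{u,B/u\}$ shows that $\sum_{u=1}^B1/\varphi(u)$ is bounded by an absolute constant.

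Fix a level $r_0$, depending only on the model, from which $\delta$ is small enough for the comparisons below. Each pull costs at most $1$. Any solution of (3) with value at most $8^r$ has $|y|\le16^r$.

**Step 1. Concentration.** For each type, level and arm, draw in advance three independent reward sequences: one for the census, one for the check, and one for waiting and exploiting. Let $\mathcal G_r$ be generated by all arrivals and by the sequences of the levels below $r$. No level reads the data of another, so the entry times into level $r$ are $\mathcal G_r$-measurable.

Call a sequence *accurate* if all its averages of the first $s\ge m$ terms are within $\delta$ of its mean. By the maximal inequality for the exponential supermartingale, this fails with probability at most $2e^{-m\delta^2/(2R^2)}\le2e^{-10Ar}$.

Call a type *good* at level $r$ if its $A$ census sequences are accurate. These events are independent across types and independent of $\mathcal G_r$. Each fails with probability at most $e^{-5r}$.

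Say that a type *errs at epoch $i$* if, for some arm, the average of the first $im$ terms of its census sequence is farther than $\delta$ from the mean. Let $F_r$ be the event that, for every $i$, at most $q_i/2$ types err at epoch $i$. By Markov's inequality,
$$\mathbb P(F_r^c)\le\sum_{i\ge1}4A\,2^{rA}e^{(2-10Ar)i}\le e^{-5r}.$$

For a type $b$ that appears, call level $r$ *clean* if $F_r$ holds, all $3A$ sequences of $b$ are accurate, and $N_b\le e^{I_b}$. From $\mathbb E[N_b\mid\tau_b]\le1+n_b$ we get $\mathbb E[N_b\tau_b/N;\,\tau_b\le N]\le2$. By Markov's inequality again,
$$\mathbb P(b\text{ appears and level }r\text{ is not clean})\le Ke^{-4r}.\tag{7}$$

**Step 2. The register does not overcount.** We claim that for $r\ge r_0$, on $F_r$,
$$J(\theta)\ge1\ \Longrightarrow\ \text{some cluster }j\text{ has }\|\mu_j-\theta\|\le3\delta\text{ and }J(\theta)\le3B_j.\tag{8}$$

Among the types counted by $J(\theta)$, take one that registered at the smallest epoch index $i_0$. More than $q_{i_0}$ types had their epoch-$i_0$ estimate in its cell, and more than $q_{i_0}/2$ of them did not err. Their mean vectors are within $3\delta$ of $\theta$. For small $\delta$ they all belong to one cluster $j$, so $B_j>q_{i_0}/2$.

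Each type counted by $J(\theta)$ either belongs to $j$ or erred when it registered. The latter number at most $\sum_{i\ge i_0}q_i/2\le q_{i_0}\le2B_j$. This proves (8).

**Step 3. The program at a clean level.** Let $r\ge r_0$ be clean for $b$. Put $c=c_b$ and $V=\widetilde V_c(n_b)$. Then $\|x-\mu_c\|\le\delta$ and $a^*=\star_c$.

Every threat $\theta$ admits some $\theta'\in\mathcal D_c$ with
$$\|\theta'-\theta\|\le5\delta,\qquad1+J(\theta)\le3(1+B_{\theta'}).$$
To see this, note that $|\theta_{\star_c}-\mu_{\star_c,c}|\le4\delta$ and distinguish three cases.

- If $J(\theta)\ge1$, take $\theta'=\mu_j$ from (8). Then $|\mu_{\star_c,j}-\mu_{\star_c,c}|\le7\delta$, which forces equality. Also $\star_j\ne\star_c$, since otherwise $\star_c$ would be best for $\theta$.
- If $J(\theta)=0$ and $\Theta$ is finite, take $\theta'=\theta$.
- If $J(\theta)=0$ and $\Theta=(0,1)^A$, choose $a$ with $\theta_a>\theta_{\star_c}$. Replace $\theta_{\star_c}$ by $\mu_{\star_c,c}$, and $\theta_a$ by $\max\{\theta_a,\mu_{\star_c,c}+\delta\}$.

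Let $\xi_b=\log_+\big(1/(\Upsilon(b)\tau_b)\big)$. Since $\mathbb P(\Upsilon(b)\tau_b\le t)\le t$, we have $\mathbb E\xi_b\le1$. The slope bound on $\varphi$ and the Lipschitz property of $d$ give
$$H(\theta)\le\log_+\frac{n_b\,\varphi(1+B_{\theta'})}B+Kr+\xi_b,\qquad d_\delta(x_a,\theta_a)\ge d(\mu_{a,c},\theta'_a)-K\delta .$$
In particular, every threat has an arm $a\ne\star_c$ with $d_\delta(x_a,\theta_a)\ge\kappa$.

A minimizer $y^*$ for $V$ has $|y^*|\le KV$. Adding $K(\delta V+r+\xi_b)$ to each of its coordinates therefore makes it feasible for (3). The cost coefficients of (3) lie in $[\Delta_{a,c},\Delta_{a,c}+4\delta]$. With $W=V+K\xi_b$, whenever (3) is solved at this level its value is at most
$$W+K(\delta W+r).\tag{9}$$

**Step 4. Levels and checks.** Let $r_b\ge r_0$ be the first level from which (9) is always at most $8^r$. Then $8^{r_b}\le K(1+W)$.

At a clean level $r\ge r_0$, no alarm occurs, the check succeeds, and the exploitation is never exhausted. So the type can move up only because of the value of (3), and this is impossible when $r\ge r_b$.

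Let $O_b$ be the sum of $r^24^r$ over the levels that $b$ enters. By (7) and Jensen's inequality,
$$\mathbb EO_b\le K\,\mathbb E[r_b^24^{r_b}]+K\sum_rr^24^re^{-4r}\le K(1+V)^{3/4}.\tag{10}$$

At most one check of $b$ takes place at a clean level $r\ge r_0$. Its regret is at most
$$\min\{8^r,\ W+K(\delta W+r)\}+A(m+1)\le W+Kr4^r,$$
as one sees by separating the cases $W\ge8^r$ and $W<8^r$. Any other check costs at most $K16^r$. By (7) and $16<e^4$, these contribute at most $K$ in expectation. The checks of $b$ thus cost at most $V+K+K\,\mathbb EO_b$ in expectation.

**Step 5. Cost of the census.** At most $q_i$ types per cell fail to register at epoch $i$. Hence, at each level,
$$\text{at most }Be^{-2i}\text{ types are still unregistered after their epoch }i.\tag{11}$$
If $B^{(r)}$ types enter level $r$, they start at most $rB^{(r)}+2Be^{-2r}$ census epochs. Each epoch costs at most $Am\le Kr4^r$. Since $4<e^2$, all censuses together cost at most $K\sum_bO_b+KB$.

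**Step 6. Wrong candidates.** It remains to count the pulls of a suboptimal $a^*$ during waiting and exploiting. Fix a level $r$ and a cluster $c$, and consider only types of that cluster.

Suppose that $|\mu_{a^*,c}-x_{a^*}|>3\delta$. The probability of no alarm after $s\ge m$ pulls is at most $e^{-s\delta^2/(2R^2)}$. The expected number of pulls is then at most $Kr4^r$, which is covered by $O_b$.

In the remaining case $\mu_c$ is itself a threat, and we call the type *misled*. For $r\ge r_0$, a misled type is not good. Put $\epsilon_r=1$ for $r<r_0$ and $\epsilon_r=e^{-5r}$ otherwise.

Let each $\Phi_b\ge0$ be determined by $\mathcal G_r$ and by which of the *other* types are good. Then $\Phi_b$ is independent of whether $b$ is good, so $\mathbb E\Phi_b\le2\,\mathbb E[\Phi_b\mathbb I\{b\text{ good}\}]$. For any constant $\Lambda$ it follows that
$$\sum_{b\text{ good}}\Phi_b\le\Lambda\ \text{ always}\quad\Longrightarrow\quad\mathbb E\sum_{b\text{ misled}}\Phi_b\le2\epsilon_r\Lambda.\tag{12}$$

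Let $t_{b,i}$ be the round of the $(iAm)$-th visit of $b$ since it entered level $r$, or $\infty$ if there is none. This is $\mathcal G_r$-measurable. Only registered types move up. So, by a finite $t_{b,i}$, type $b$ has either registered or is one of the types counted in (11). A good type registers within $\delta$ of $\mu_c$.

**Step 7. Waiting while misled.** Fix $i$, and let
$$G_b=1+\#\{b'\text{ good}:t_{b',i}<t_{b,i}\}.$$
At round $t_{b,i}$, (11) gives $1+J(\mu_c)\ge G_b-Be^{-2i}$.

If a misled $b$ starts epoch $i+1$ as a waiting epoch, then $i<I_b$ and $H(\mu_c)\le K|y|\le K16^r$. Hence $1+J(\mu_c)\le Be^{K16^r-i}$, and so $G_b\le2Be^{K16^r-i}$.

Let $\Phi_b$ indicate that $t_{b,i}<\infty$ and that this last inequality holds. Good types with finite $t_{b,i}$ have distinct values of $G_b$. Thus (12) applies with $\Lambda=\min\{B,2Be^{K16^r-i}\}$. These values sum over $i$ to at most $K16^rB$, and each epoch costs at most $Kr4^r$. The expected cost is at most $Kr64^r\epsilon_rB$.

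**Step 8. Exploiting while misled.** The check uses fresh samples. By Chernoff's bound and (3), a misled type passes it with conditional probability at most $e^{-H(\mu_c)}$. Its conditional expected cost of exploiting is therefore at most
$$e^{I_b-H(\mu_c)}=\min\Big\{e^{I_b},\ \frac B{\varphi(1+J(\mu_c))}\Big\},\tag{13}$$
where $J$ is read no earlier than round $t_b=t_{b,I_b}$. For each integer $i\ge1$ define
$$S_i(b)=\#\{b'\text{ good}:I_{b'}=i,\ t_{b'}<t_b\},\qquad U_i=\lfloor Be^{-2i}\rfloor,$$
and put $\widehat G_b=1+\sum_i\max\{S_i(b)-U_i,0\}$. By (11), $1+J(\mu_c)\ge\widehat G_b$. So (13) is at most
$$\Phi_b=\begin{cases}e^{I_b}&\text{if }S_{I_b}(b)<U_{I_b},\\ B/\varphi(\widehat G_b)&\text{otherwise,}\end{cases}$$
where we set $\Phi_b=0$ when $t_b=\infty$.

At most $U_i$ good types with $I_b=i$ fall in the first case. Each good type in the second case raises $\widehat G$ by one for all later types. These types therefore have distinct values $\widehat G_b\le B$. Hence
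$$\sum_{b\text{ good}}\Phi_b\le B\sum_{i\ge1}e^{-i}+B\sum_{u=1}^B\frac1{\varphi(u)}\le KB .$$
By (12), the expected cost is at most $K\epsilon_rB$.

**Step 9.** Since $64<e^5$, the costs in Steps 7 and 8 sum over levels and clusters to at most $KB$. Adding Steps 4 to 6 gives
$$\mathfrak R_N\le\sum_b\Big(\widetilde V_{c_b}(n_b)+K\,\mathbb EO_b\Big)+KB,$$
and (10) completes the proof. ∎
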